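# The Classical Decision Problem for QEALM Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chew, Janota, Olšák and Suda showed that EPR becomes PSPACE-complete when, in each clause, literals that share a variable agree on their arguments up to that variable. This QEALM condition does not mention quantifiers, so it can be imposed under any quantifier prefix. We determine the complexity of satisfiability for every prefix, allowing constants but neither equality nor other function symbols.

The decidable prefixes are exactly those in $\exists^*\forall^*$, $\exists^*\forall\forall\exists^*$ and $\exists^*\forall\exists^*\forall^*$. The last class is undecidable for arbitrary matrices. For QEALM matrices it is TOWER-complete, even if they are also Krom and Horn. Its fixed prefixes run through the exponential hierarchy: for QEALM matrices, $\forall\exists\forall^k$ is $k$-EXPSPACE-complete and $\forall\exists\exists\forall^k$ is $(k+1)$-EXPTIME-complete.

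## 1 Introduction

A prenex sentence can be restricted through its prefix or through its matrix. Without equality and function symbols, the decidable prefixes are those in $\exists^*\forall^*$ (EPR), $\exists^*\forall\exists^*$ and $\exists^*\forall\forall\exists^*$, and all of them lie in NEXPTIME [4, 12]. A restriction on the matrix can move this boundary. For instance, $\forall\exists\forall$ becomes decidable for Krom matrices [1].

Chew, Janota, Olšák and Suda [7] recently introduced a new restriction on matrices, called QEALM. Like Krom and Horn, it is checked clause by clause. It lets the argument positions of the predicates play the role of a QBF prefix, and it brings EPR down to PSPACE. All variables in their setting are universal, so the actual prefix plays no part. We ask what happens when it does: **under which prefixes is satisfiability of a QEALM matrix decidable, and at what cost?**

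The difficulty is that Skolemisation destroys the condition. Two literals with no common variable can become linked through a Skolem term, and the miniscoping algorithm of [7] no longer applies. We show that this can be repaired when all existential variables depend on one universal variable. There is then again a two-player game, in which the existential player chooses labellings of an infinite forest. Each further universal quantifier costs exactly one exponential. For all other classically undecidable prefixes, undecidability persists.

### 1.1 Related Work

The closest classical result is due to Dreben, Kahr and Wang [8], who classified sentences $\forall x\exists y\forall u\,\phi$ with binary predicates by the forms of their atoms. One of their decidable classes permits $P(u,x)$ and $P(u,y)$ but forbids $P(x,u)$ and $P(y,u)$. This anticipates the binary case of our prefix $\forall\exists\forall$. Our result covers arbitrary arities and numbers of quantifiers, with exact complexities.

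The ordered, fluted and adjacent fragments also restrict argument lists [2, 11]. They tie the order of arguments to the order of quantifiers, and they have the finite model property. Our decidable class has neither feature. Jaakkola [11] showed that the ordered fragment becomes undecidable when variables may be quantified in any order. Elad and Shoham [9] give other decidable extensions of EPR without the finite model property. In theirs, every symbol except a fixed order has at most one argument of the infinite sort.

Several of our tools are borrowed. Alternately marking an element and choosing unary predicates resembles the nested "flag and check" queries for which Bourhis, Krötzsch and Rudolph [5] obtain an exponential hierarchy using tree automata. The nested counters in our lower bounds go back to Stockmeyer [14]. The Krom–Horn bound uses the familiar evaluation of first-order formulas by nested pebbles (see [10]). Prefix trees of clauses come from [7]. The new ingredients are the translations between QEALM matrices and these tools.

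### 1.2 Organisation

Section 3 proves inclusion (Lemma 6) and hardness (Lemma 9) for the prefixes $\forall\exists^m\forall^k$. Section 4 treats the remaining prefixes and assembles the classification in Table 1 (Theorem 1). We then obtain TOWER-completeness (Theorem 2), which survives intersection with Krom and Horn (Theorem 3).

| Prefix, with leading $\exists$ deleted | Arbitrary matrix | QEALM matrix |
|---|---|---|
| $\forall^k$ | NP-complete | NP-complete |
| $\forall\forall\exists^m$, $m\ge1$ | NEXPTIME-complete | NEXPTIME-complete |
| $\forall\exists\forall^k$ | undecidable if $k\ge1$ | $k$-EXPSPACE-complete |
| $\forall\exists^m\forall^k$, $m\ge2$ | undecidable if $k\ge1$ | $(k+1)$-EXPTIME-complete |
| any other | co-r.e.-complete | co-r.e.-complete |

*Table 1: Satisfiability for a fixed prefix ($k\ge0$), with constants and without equality or other function symbols.*

## 2 Preliminaries

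Sentences are prenex and their matrices are in CNF. They may contain constants and predicates of any arity, but no equality and no other function symbols.

**Definition 1 (after [7]).** A clause satisfies the *QEALM condition* if, whenever two of its literals contain the same variable, their argument lists coincide up to and including the first occurrence of that variable. For a prefix or set of prefixes $\pi$, $\mathrm{QEALM}(\pi)$ is the satisfiability problem for sentences with prefix $\pi$ whose clauses all satisfy the condition.

The condition treats existential and universal variables alike.

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The classes $k$-EXPTIME and $k$-EXPSPACE allow time or space $\exp_k(\mathrm{poly}(n))$, so $0$-EXPSPACE is PSPACE. Alternating $k$-EXPSPACE equals $(k+1)$-EXPTIME [6]. TOWER allows time $\exp_{e(n)}(1)$ for an elementary function $e$. Hardness for TOWER is under elementary reductions [13].

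### 2.1 Observations on Prefixes

Leading existential variables can be replaced by fresh constants, which preserves the QEALM condition. Vacuous quantifiers can always be added, so hardness passes from a prefix to any prefix containing it as a subsequence.

**Example 1.** The classical axiom of infinity
$$\forall x\exists y\forall u\quad \neg P(x,x)\wedge P(x,y)\wedge\big(\neg P(u,x)\vee P(u,y)\big)$$
has a QEALM matrix. If $a_{i+1}$ is a witness for $a_i$, then $P(a_i,a_j)$ holds for all $i<j$, so the $a_i$ are distinct.

**Observation 1.** *A prefix that does not start with $\exists$ either has one of the first four forms in Table 1, or contains $\forall\exists\forall\exists$, $\forall\forall\exists\forall$ or $\forall\forall\forall\exists$ as a subsequence.*

*Proof.* If no $\exists$ has two $\forall$ before it, the prefix is $\forall^k$ or $\forall\exists^m\forall^k$. Otherwise fix such an $\exists$. If the prefix has a third $\forall$, we obtain $\forall\forall\exists\forall$ or $\forall\forall\forall\exists$. If not, it is $\forall\exists^a\forall\exists^b$ with $b\ge1$, and it contains $\forall\exists\forall\exists$ unless $a=0$. ∎

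## 3 The Prefixes $\forall\exists^m\forall^k$

Throughout this section the prefix is
$$\forall x\,\exists y_1\dots\exists y_m\,\forall u_1\dots\forall u_k\qquad(m\ge1,\ k\ge0).$$
We Skolemise $y_i$ as $g_i(x)$ and assume that there is a constant $c$. By Herbrand's theorem, we need only consider interpretations over the set $U$ of ground terms.

We regard $U$ as a forest. The roots are the constants, and the children of $t$ are $g_1(t),\dots,g_m(t)$. *Distance* means undirected distance in this forest, and is infinite between different trees.

### 3.1 A Game on the Herbrand Forest

Fix a Skolemised QEALM sentence of size $n$. The variable $x$ may now occur anywhere, but the $u_j$ still obey the QEALM condition. We therefore miniscope the $u_j$ and carry $x$ along as an extra argument.

**Definition 2 (Splitting).** The *prefix tree* of a clause $C$ consists of all prefixes of the argument lists in $C$, including the empty list $\varepsilon$. For a node $w$, let $E_w$ be the disjunction of the literals whose argument list is exactly $w$. For $w\ne\varepsilon$, let $w^-$ be $w$ without its last entry, and take a fresh predicate $D_w$. Put
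$$N_w\;=\;\neg D_w(w^-,x)\;\vee\;E_w\;\vee\bigvee_{wv\text{ a child of }w}D_{wv}(w,x),$$
omitting the first literal if $w=\varepsilon$. Let $\Gamma$ be the set of all these clauses, with separate fresh predicates for each $C$.

**Lemma 1.** *The sentence is satisfiable if and only if $\Gamma$ is.*

*Proof.* For $w\neq\varepsilon$, take the disjunction of the literals of $C$ whose argument lists start with $w$. Let $F_w$ be its universal closure over the $u_j$ that do not occur in $w^-$. Let $F_\varepsilon$ be the closure of $C$ over all $u_j$.

If $u_j$ occurs in literals below two different children of $w$, then it occurs in $w$ by the QEALM condition. All variables of $E_w$ occur in $w$ too. Hence miniscoping shows that $F_w$ is equivalent to
$$E_w\vee\bigvee_{wv}F_{wv},$$
where the last entry of $w$ is universally quantified if it is a $u_j$ that does not occur in $w^-$.

In a model of $\Gamma$, induction from the leaves now shows that $D_w(w^-,x)$ implies $F_w$. So $N_\varepsilon$ gives $F_\varepsilon$ for every $x$.

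Conversely, take a model of the Skolemised sentence. Give each instance of $D_w(w^-,x)$ the truth value of the corresponding instance of $F_w$. This is well defined because every free variable of $F_w$ is an entry of $(w^-,x)$. The equivalence above shows that every $N_w$ holds. ∎

We want a game with only $k$ universal moves, however large the arities are. Moves will therefore be spent only on arguments that are far from all earlier ones.

**Definition 3 (Anchors).** An entry of a list of ground terms is an *anchor* if it has distance greater than $2$ from every constant and from every earlier entry.

Put $r=4k+5$.

**Lemma 2.** *Take a ground instance of a list whose entries are constants, $x$, terms $g_i(x)$ or variables $u_j$. It has at most $k+1$ anchors. The value of each variable occurring in the list is within distance $r$ of an anchor or a constant.*

*Proof.* Put the occurrences of each $u_j$ into one group, and those of $x$ and all $g_i(x)$ into one further group. Values in the same group have distance at most $2$, so only the first entry of a group can be an anchor.

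Order the groups by their first entries. We claim that the values in the $i$-th group are within $4i$ of an anchor or a constant. The first entry is an anchor, or is within $2$ of a constant or of a value in an earlier group. The other entries are within $2$ of the first, so the claim follows by induction. Finally, $x$ has distance $1$ from $g_i(x)$. ∎

A *route* is a word over $\{g_1,\dots,g_m,\uparrow\}$, followed from some starting term. The letter $g_i$ moves to the $i$-th child. The letter $\uparrow$ moves to the parent and fixes constants.

**Definition 4 (Location, Home and Name).** Let $B$ be a ground instance of an atom of $\Gamma$, and let $a_1,\dots,a_p$ be the anchors of its argument list.

- The *location* of $B$ is $(a_1,\dots,a_{p-1})$ and its *home* is $a_p$. If $p=0$, the location is empty and the home is $c$.
- A *name* consists of an atom of $\Gamma$ and, for each of its variables, a route of length at most $r$ starting at a constant or at an index $i\le k+1$. It *describes* $B$ if its indices are at most $p$ and it evaluates to $B$ when $i$ is read as $a_i$.
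- The *name of $B$* is the first name that describes it, in a fixed order.

By Lemma 2, every $B$ has a name, and its location has length at most $k$. Location, home and name together determine $B$. There are $n^{O((k+1)^2)}$ names.

A *labelling* gives every term in $U$ one bit for each name. A play of our game is a sequence
$$\lambda_0,\ e_1,\ \lambda_1,\ \dots,\ e_k,\ \lambda_k,$$
in which the existential player chooses the labellings $\lambda_j$ and the universal player chooses the terms $e_j\in U$.

A ground atom $B$ is *decided* in the play if its location is $(e_1,\dots,e_j)$ for some $0\le j\le k$. Its value is then the bit that $\lambda_j$ gives to the name of $B$ at the home of $B$. The existential player wins if the following holds for every $z\in U$:

> $(*)_z$ Every ground instance of a clause of $\Gamma$ is true, provided that all its atoms are decided and each of its variables takes a value within distance $r$ of $z$, of some $e_j$, or of a constant.

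**Lemma 3 (Correctness).** *$\Gamma$ is satisfiable if and only if the existential player has a winning strategy.*

*Proof.* Given a Herbrand model, the existential player stores in $\lambda_j$ the truth values of all atoms with location $(e_1,\dots,e_j)$. Distinct such atoms use distinct bits, so this is possible, and it wins.

Conversely, fix a winning strategy. Give each atom $B$ the value it receives when the universal player begins by playing the location of $B$. Consider a ground instance $N_w\theta$, and let $a_1,\dots,a_p$ be the anchors of the list $(w,x)\theta$. Let the universal player choose $e_i=a_i$ for $i\le\min(p,k)$ and continue arbitrarily. Put $z=a_p$, or $z=c$ if $p=0$.

Every variable of $N_w$ occurs in $(w,x)$. By Lemma 2, the distance requirement in $(*)_z$ is therefore met.

Now take an atom of $N_w\theta$. If it has no arguments, its location is empty. Otherwise, deleting its last argument leaves a prefix of $(w,x)\theta$. The anchors of that prefix form a prefix of $(a_1,\dots,a_p)$, and the last argument adds at most one anchor. So the location of the atom is a prefix of $(a_1,\dots,a_p)$ of length at most $k$.

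Every atom of $N_w\theta$ is thus decided in this play, with the value we gave it. By $(*)_z$, the instance is true. ∎

### 3.2 Solving the Game

We use nondeterministic tree automata without an acceptance condition. Call the tuple of all constants, and each tuple $(t,g_1(t),\dots,g_m(t))$, a *family*. The incidence graph between terms and families is a tree.

An *automaton* over an alphabet $\Sigma$ has a finite set of states, an output in $\Sigma$ for each state, and two sets $I$ and $\Delta$ of tuples of states. A *run* assigns states to $U$ so that the family of constants is mapped into $I$ and every other family into $\Delta$. The automaton *accepts* the maps $U\to\Sigma$ that are outputs of runs. Existentially quantifying part of the input costs no states, since we can delete that part from the outputs.

We encode a play by its labellings and one *mark bit* for each $e_j$, true only at $e_j$.

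**Lemma 4.** *For fixed $k$, there is an automaton that accepts the encoding of a play if and only if the existential player wins it. Its states have $\mathrm{poly}(n)$ bits, and its states and tuples can be recognised in polynomial time.*

*Proof.* Put $d=2r+2$, and call the constants and the $e_j$ *base points*. Consider all routes of length at most $d$ from $z$ or from a base point. The *view* at $z$ records which of these routes have the same end, and the input bits at each end. It has polynomial size.

The view determines $(*)_z$ in polynomial time. There are polynomially many instances to examine, because a clause has at most $k+1$ variables. Their arguments are ends of routes of length at most $r+1$. Finding anchors requires two further steps, and finding names requires at most $r+1$ further steps.

It remains to make the view available in the state at $z$. Besides the input bits, the state contains:

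1. the outermost $d$ symbols of $z$, or all of $z$ if it is shorter;
2. for each route from a base point, whether it ends at $z$;
3. for each route from $z$, the input bits and the bits of item 2 at its end;
4. the same information for each route from a base point.

Item 1 is fixed by $I$ at the roots and is determined by the parent elsewhere. In items 2 and 3, the entries for empty routes are immediate. An entry for a longer route is determined by item 1 and by entries for a shorter route at $z$, at its parent or at its children. Each such dependency can be checked within one family.

We require item 4 to be constant on each family, and hence everywhere. We also require each of its entries to be correct at the term where item 2 says that the route ends.

These requirements force all entries to be correct, and the correct entries satisfy them. Item 1 determines which routes from $z$ have the same end, and items 3 and 4 give the rest of the view. Keep only the states whose view satisfies $(*)_z$. ∎

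A universal move is eliminated by a single subset construction.

**Lemma 5.** *Let $\mathcal A$ be an automaton over $\Sigma\times\{0,1\}$ with $q$ states. There is an automaton $\mathcal B$ over $\Sigma$ with at most $2^{2q}$ states that accepts $\lambda$ if and only if, for every $e\in U$, $\mathcal A$ accepts $\lambda$ with exactly $e$ marked.*

*Proof.* Give the flag *here* to each state that outputs a mark. Split every other state into two, flagged *below* and *away*. Keep a tuple of $I$ if exactly one entry is not flagged *away*. Keep a tuple of $\Delta$ if the number of children not flagged *away* is one when the parent is flagged *below*, and zero otherwise. Every run with exactly one mark can be flagged in this way, and a flagged run has at most one mark.

A state of $\mathcal B$ is a set of flagged states with a common $\Sigma$-output, at least one of them flagged *here*. A tuple $(S_1,\dots,S_l)$ is allowed if every member of every $S_i$ is the $i$-th entry of an allowed flagged tuple in $S_1\times\dots\times S_l$. This rule defines both $I$ and $\Delta$.

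Given a flagged run $\rho_e$ for each $e$, the map $t\mapsto\{\rho_e(t):e\in U\}$ is a run of $\mathcal B$.

Conversely, take a run of $\mathcal B$ and a term $e$. Choose a state flagged *here* from the set at $e$, and extend this choice outwards one family at a time. Since the incidence graph is a tree, exactly one member of each family has a state when that family is reached. The rule above supplies states for the other members. The result is a run of $\mathcal A$ whose only mark is $e$. ∎

**Lemma 6 (Inclusion).** *For fixed $k$, $\mathrm{QEALM}(\forall\exists^*\forall^k)$ is in $(k+1)$-EXPTIME and $\mathrm{QEALM}(\forall\exists\forall^k)$ is in $k$-EXPSPACE. Moreover, $\mathrm{QEALM}(\forall\exists^*\forall^*)$ is in TOWER.*

*Proof.* Start from Lemma 4 and eliminate $\lambda_k,e_k,\dots,e_1,\lambda_0$ in turn, using Lemma 5 exactly $k$ times. The final automaton has $q\le\exp_{k+1}(\mathrm{poly}(n))$ states. By Lemmas 1 and 3, it has a run if and only if the sentence is satisfiable.

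Tuples have length $O(n)$, so the automaton can be written down in time $\exp_{k+1}(\mathrm{poly}(n))$. Repeatedly delete states that are not the parent in any $\Delta$-tuple of remaining states. A run exists if and only if some tuple of $I$ survives.

For $m=1$ we do not write down the final automaton. Its states have $\exp_k(\mathrm{poly}(n))$ bits, and its tuples can be recognised within the same space bound. Guess a tuple of $I$ and then, step by step, a $\Delta$-path with at least $q$ edges from each of its entries. Such a path repeats a state, so it exists exactly when an infinite path does. Savitch's theorem gives the space bound.

If $k$ is part of the input, the polynomials in Lemma 4 become $n^{O((k+1)^2)}$. The total time is then at most $\exp_{n+2}(\mathrm{poly}(n))$. ∎

### 3.3 Hardness

For the lower bounds we show that QEALM matrices can express games of the same kind. Let $m\in\{1,2\}$, let $c$ be the only constant, and write $\bar u=(u_1,\dots,u_k)$.

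**Definition 5 (Specification).** A *specification* is a Boolean combination $\chi$ of atoms $R(t)$, where $t$ is one of $c$, $x$, $y_i$, $u_j$. Each unary symbol $R$ has a *level* between $0$ and $k$. A *solution* interprets each symbol of level $j$ as a subset of $U$ depending only on $u_1,\dots,u_j$, so that $\chi$ holds for all $x,u_1,\dots,u_k\in U$ with $y_i=g_i(x)$.

**Lemma 7.** *A specification can be transformed in polynomial time into a QEALM sentence with prefix $\forall\exists^m\forall^k$ that is satisfiable if and only if the specification has a solution.*

*Proof.* Replace each $R(t)$ by $R(\bar u,t)$. Apply the Tseitin transformation, naming each subformula by a fresh atom $T(\bar u,x)$. Every argument list now consists of $\bar u$ and one more entry, so every clause satisfies the QEALM condition.

For each $R$ of level $j$, take a fresh predicate $R'$ and add the two clauses expressing
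$$R(u_1,\dots,u_k,x)\leftrightarrow R'(u_1,\dots,u_j,y_1).$$
Their literals share only $u_1,\dots,u_j$, so they satisfy the condition too. Over $U$ they force $R$ to be independent of $u_{j+1},\dots,u_k$. Conversely, if $R$ is independent of these variables, a suitable $R'$ exists because $g_1$ is injective. ∎

The last step is where the existential quantifier matters. With $x$ in place of $y_1$, the two clauses would violate the QEALM condition whenever $j<k$.

The *cone* of a term consists of the term and its descendants. Depths in a cone are measured from its top. Below, a formula containing $y$ stands for the conjunction of its copies with $y=y_1,\dots,y_m$. For $n,k\ge1$ put
$$\ell_k=2^n,\qquad \ell_j=\ell_{j+1}\cdot2^{\ell_{j+1}}\quad(1\le j<k),$$
so that $\ell_1\ge\exp_k(n)$.

**Lemma 8.** *In time polynomial in $n$ and $k$, one can construct a specification with symbols $W_j$ of level $j$, for $1\le j\le k$, such that:*

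*(a) in every solution, $W_j$ holds at a term in the cone of $u_j$ if and only if its depth there is less than $\ell_j$;*

*(b) there is a solution in which each $W_j$ is false outside the cone of $u_j$.*

*Proof.* We use downward induction on $j$, with fresh symbols of level $j$ at each step. Write $W$ for $W_j$. Each step includes
$$A(u_j),\qquad A(x)\to A(y),\qquad W(u_j),$$
so $A$ contains the cone of $u_j$. In the solution for (b), $A$ is exactly this cone and all symbols of the step are false outside it.

**Base Case ($j=k$).** Let $n$ symbols encode a number $\nu(t)<2^n$ at each term $t$. Require $\nu(u_k)=0$ and
$$A(x)\to\Big(\nu(y)\equiv\nu(x)+1 \!\!\pmod{2^n}\ \wedge\ \big(W(y)\leftrightarrow (W(x)\wedge\nu(y)\ne0)\big)\Big).$$
On the cone, this says exactly that $\nu$ is the depth modulo $2^n$ and that $W$ holds at the depths below $2^n$.

**Inductive Step.** Write $u=u_{j+1}$, $W'=W_{j+1}$ and $\ell=\ell_{j+1}$. We divide each branch from $u_j$ into blocks of length $\ell$. The blocks count modulo $2^\ell$, least significant bit first. The symbol $M$ marks $u_j$, the symbol $Z$ marks the starts of blocks, $B$ holds the bits and $K$ holds the carries. Require:

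1. $M(u_j)$ and $Z(u_j)$;
2. $Z(u)\wedge W'(x)\to(Z(y)\leftrightarrow\neg W'(y))$;
3. $M(u)\wedge W'(x)\to\neg B(x)$;
4. $Z(x)\to K(x)$, and $A(x)\wedge\neg Z(y)\to\big(K(y)\leftrightarrow (K(x)\wedge B(x))\big)$;
5. $A(u)\wedge W'(x)\wedge\neg W'(y)\to\big(B(y)\leftrightarrow (B(u)\oplus K(u))\big)$;
6. $A(x)\to\big(W(y)\leftrightarrow (W(x)\wedge\neg(Z(y)\wedge K(x)\wedge B(x)))\big)$.

For (a), fix $u_1,\dots,u_j$. The new symbols do not depend on $u$, so we may let $u$ range over the cone of $u_j$ and apply the induction hypothesis to $W'$.

By 1 and 2, $Z$ holds in this cone exactly at the depths divisible by $\ell$. By 3, the first block is zero. By 4, $K$ says that all earlier bits of the current block are one. Condition 5 applies whenever $y$ lies $\ell$ steps below $u$, so each block is the successor of the previous one. By 6, $W$ holds exactly until the end of the first block of ones, that is, for $\ell\cdot2^\ell$ positions.

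For (b), use the interpretation just described, with $M=\{u_j\}$, together with the solution given by the induction hypothesis. There $W'(x)$ implies that $x$ lies in the cone of $u$ at depth less than $\ell$. So the premises of 2–6 hold only in the situations considered above, and all conditions are satisfied. ∎

**Lemma 9 (Hardness).** *For each $k\ge0$, $\mathrm{QEALM}(\forall\exists\forall^k)$ is $k$-EXPSPACE-hard and $\mathrm{QEALM}(\forall\exists\exists\forall^k)$ is $(k+1)$-EXPTIME-hard. Moreover, $\mathrm{QEALM}(\forall\exists\forall^*)$ is TOWER-hard.*

*Proof.* For $m=2$, take an alternating one-tape machine that stays within $\exp_k(n)-1$ cells, where $n$ is polynomial in the input length. We build the input into the machine, so that it starts on a blank tape. We may assume that each step is determined by an existential bit $a$ followed by a universal bit $b$. We may also assume that all computations halt and that halting configurations repeat forever. The machine then accepts if and only if the existential player can always avoid the rejecting state.

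If $k=0$, store a whole configuration and a bit $a$ at each term. Require that $c$ holds the initial configuration, that no term holds a rejecting one, and that $y_1,y_2$ hold the two successors of $x$ under $a(x)$. This specification has a solution exactly when the machine accepts.

If $k\ge1$, extend the specification of Lemma 8, writing $u=u_1$, $W=W_1$ and $\ell=\ell_1$. Each branch will spell a computation in rows of length $\ell$. A row consists of $\ell-1$ cells followed by a separator $\#$, and the scanned cell also contains the state. Let $\delta_{a,b}$ compute the next content of a position from its present content and those of its two neighbours, with $\delta_{a,b}(\cdot,\#,\cdot)=\#$.

Using fresh symbols of level $0$, store at each term $t$ a content $s(t)$, the two preceding contents on its branch, and bits $a(t)$, $b(t)$, $M(t)$, $Z(t)$. Write $\bar s(t)$ for the triple of contents, ending in $s(t)$. Require:

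1. $M(c)$, $\neg M(y)$, $Z(c)$, and $Z(u)\wedge W(x)\to(Z(y)\leftrightarrow\neg W(y))$;
2. $\bar s(c)=(\#,\#,\text{blank with the initial state})$, and $\bar s(y)$ begins with the last two entries of $\bar s(x)$;
3. $M(u)\wedge\neg M(x)\wedge W(y)\to s(x)=\text{blank}$;
4. $W(x)\wedge\neg W(y)\to s(x)=\delta_{a(x),b(x)}(\bar s(u))$;
5. $\neg Z(y)\to\big(a(y)=a(x)\wedge b(y)=b(x)\big)$;
6. $Z(y_1)\to\big(a(y_1)=a(y_2)\wedge b(y_1)=0\wedge b(y_2)=1\big)$;
7. $s(x)$ does not contain the rejecting state.

These are Boolean formulas of polynomial size. By 1, $M$ marks the root and $Z$ marks the starts of rows. By 2 and 3, the first $\ell-1$ positions spell the initial configuration. By 5, each row carries a single pair of bits.

If $u$ has depth $h+1$, condition 4 applies to its descendants $x$ of depth $h+\ell$, and $\bar s(u)$ holds the contents at depths $h-1,h,h+1$. The case $u=c$ places the first separator. The other cases make each later row the successor of the preceding row, under the bits of the later row.

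By 6, at the start of each later row the bit $a$ is fixed before the branch chooses $b$. Given a solution, the existential player can therefore play the bits $a$ found there, following a branch that matches the opponent's bits $b$. By 7, this strategy wins.

Conversely, given a winning strategy, label each branch with the computation determined by its directions at the starts of rows. Together with the solution from Lemma 8(b), this satisfies 1–7. Lemma 7 completes the reduction.

For $m=1$, use a deterministic machine and omit the bits $a,b$. The construction is polynomial in $k$ as well as in $n$ and the size of the machine. Letting $k$ be an elementary function of the input length gives TOWER-hardness. ∎

## 4 The Classification

An existential variable that depends on two universal ones can carry information between arbitrary argument lists. For example, under $\forall x\forall y\exists z$ the clauses
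$$\neg P(z)\vee V(x,y),\qquad \neg P(z)\vee H(y,x)$$
satisfy the QEALM condition, yet they coordinate a relation with a converse relation. This is enough for undecidability.

**Lemma 10.** *$\mathrm{QEALM}(\pi)$ is co-r.e.-hard for $\pi=\forall\exists\forall\exists$, $\forall\forall\exists\forall$ and $\forall\forall\forall\exists$. This holds without constants and with predicates of arity at most two.*

*Proof.* It is co-r.e.-complete to decide whether a finite set of tiles, with horizontal and vertical compatibility relations, tiles $\mathbb N^2$ [3, 4]. Let $\mathrm{Cell}(v,w)$ be the conjunction of
$$\bigvee_tP_t(z),\qquad \neg P_t(z)\vee V_t(v,w),\qquad \neg P_t(z)\vee H_t(w,v),$$
where $t$ ranges over the tiles. Let $\mathrm{Step}$ consist of the clauses

- $\neg H_t(u,x)\vee\neg H_{t'}(u,y)$ for horizontally incompatible $(t,t')$;
- $\neg V_t(u,x)\vee\neg V_{t'}(u,y)$ for vertically incompatible $(t,t')$.

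Put
$$\phi=\mathrm{Cell}(x,y)\wedge S(x,z)\wedge(\neg S(x,y)\vee G(z))\wedge\bigwedge_{C\in\mathrm{Step}}(\neg G(z)\vee C),$$
and consider
$$\Psi_1=\forall x\exists y\forall u\exists z\,(\mathrm{Cell}(x,u)\wedge\mathrm{Step}),\qquad
\Psi_2=\forall x\forall y\exists z\forall u\,\phi,\qquad
\Psi_3=\forall x\forall y\forall u\exists z\,\phi.$$
The only variable ever shared by two literals of a clause is $u$, in first position. So all three matrices are QEALM.

Suppose that $\tau$ is a tiling. Take as domain the triples (number, tile, bit), and write $|v|$ for the number of $v$. Let $P_t$ and $G$ read the tile and the bit. Let $S(v,w)$ mean $|w|=|v|+1$, and let $V_t(v,w)$ and $H_t(w,v)$ both mean $\tau(|v|,|w|)=t$.

For $\Psi_1$, choose $y$ with number $|x|+1$ and $z$ with tile $\tau(|x|,|u|)$. For $\Psi_2$, choose $z$ with number $|x|+1$, tile $\tau(|x|,|y|)$, and the truth value of $S(x,y)$ as its bit. Both sentences hold, and $\Psi_2$ implies $\Psi_3$.

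Conversely, take a model of $\Psi_1$ or $\Psi_3$. For all $v,w$, some tile $t$ satisfies $V_t(v,w)\wedge H_t(w,v)$. Moreover, every $x$ has a *successor* $y$ such that $\mathrm{Step}$ holds for all $u$. In the case of $\Psi_3$, any $y$ with $S(x,y)$ will do, and the clause $S(x,z)$ provides one.

Choose a sequence $v_0,v_1,\dots$ of successive elements, and let $\tau(i,j)$ be a tile provided for $(v_i,v_j)$. By $\mathrm{Step}$, $\tau$ is a tiling. ∎

**Lemma 11.** *For $m\ge1$, $\mathrm{QEALM}(\forall\forall\exists^m)$ is NEXPTIME-complete.*

*Proof.* Satisfiability of equality-free relational sentences with prefix $\exists^*\forall\forall\exists^*$ is in NEXPTIME [12].

For hardness we adapt the usual reduction from tiling a $2^n\times2^n$ square with some prescribed tiles [4]. Unary predicates give each element a tile and a cell number of $2n$ bits. A sentence $\forall x\forall y\exists z\,\chi$ of polynomial size says that the number of $z$ is the cyclic successor of that of $x$, that adjacent cells carry compatible tiles, and that the prescriptions are respected. It is satisfiable exactly when a tiling exists.

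Apply the Tseitin transformation to $\chi$, naming subformulas by fresh unary atoms in $z$. Every clause with only unary atoms satisfies the QEALM condition, and the new sentence implies the old one. Conversely, in a model of the old sentence, replace each element by one copy for every assignment to the fresh predicates. As witness, choose the copy that records the truth values of the subformulas. ∎

**Theorem 1 (Classification).** *For every prefix $\pi$, the problem $\mathrm{QEALM}(\pi)$ has the complexity given in the last column of Table 1. In particular, it is decidable if and only if $\pi$ lies in $\exists^*\forall^*$, $\exists^*\forall\forall\exists^*$ or $\exists^*\forall\exists^*\forall^*$.*

*Proof.* By Section 2.1, we may delete leading existential quantifiers. For $\forall^k$, grounding has polynomial size and propositional satisfiability is a special case, so the problem is NP-complete. The second row is Lemma 11. The third and fourth follow from Lemmas 6 and 9. By Observation 1 and Lemma 10, every other prefix is co-r.e.-hard, and membership follows from Gödel's completeness theorem. ∎

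**Theorem 2.** *$\mathrm{QEALM}(\exists^*\forall\exists^*\forall^*)$ and $\mathrm{QEALM}(\forall\exists\forall^*)$ are TOWER-complete, and neither class has the finite model property.*

*Proof.* Combine Lemmas 6 and 9 with Example 1. ∎

In EPR, QEALM remains PSPACE-hard for matrices that are both Krom and Horn [7]. The corresponding statement holds for the larger class.

**Theorem 3.** *$\mathrm{QEALM}(\forall\exists\exists\forall^*)$ remains TOWER-complete when every clause has at most two literals, of which at most one is positive.*

*Proof.* See Appendix A. ∎

Without the QEALM condition, Krom sentences are already undecidable for the prefix $\forall\exists\exists\forall$ (see [1]).

## 5 Conclusion

The QEALM condition was designed to lower the complexity of a decidable class, but it also moves the boundary of decidability. It gains exactly the prefixes $\exists^*\forall\exists^m\forall^k$ with $m,k\ge1$. One existential quantifier after the first universal one raises the complexity from PSPACE to TOWER, and one after the second makes the problem undecidable.

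Our classification concerns satisfiability over arbitrary domains. By Example 1, finite satisfiability is a different problem for the new class, and we leave it open. We also leave open the effect of equality, and whether Theorem 3 survives the Affine restriction of [7].

## A Proof of Theorem 3

Inclusion follows from Lemma 6. For hardness we use the fact that satisfiability of first-order sentences over finite words on two letters, with the order on positions, is TOWER-complete [13, 14].

A term $g_{a_1}(\dots g_{a_p}(c))$ represents the word $a_1\dots a_p$ over $\{1,2\}$. Its positions are its non-constant subterms, including itself, and the letter at a position is its outermost symbol. Positions are linearly ordered by the proper subterm relation $\prec$.

Let $\varphi$ be a sentence about words. Since the order is linear and there are two letters, we may write $\varphi$ without negation, using $=$, $\prec$ and letter tests. Reserve $u_1$ for the word, and name the bound variables $u_2,u_3,\dots$ by nesting depth.

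For each occurrence of a subformula $\xi$, let $\bar u=(u_1,\dots,u_j)$ be the variables in scope. Take fresh predicates $\mathrm{In}_\xi,\mathrm{Out}_\xi$ of arity $j$ and $R,R'$ of arity $j+1$. We suppress the initial arguments $\bar u$, so that $\mathrm{In}_\xi$ means $\mathrm{In}_\xi(\bar u)$ and $R(t)$ means $R(\bar u,t)$. As before, a clause containing $y$ is taken for both $y_1$ and $y_2$.

| $\xi$ | Clauses |
|---|---|
| $u_i=u_l$ | $\mathrm{In}_\xi\to R(u_i)$; $\ R(u_l)\to\mathrm{Out}_\xi$ |
| $u_i$ has letter $a$ | $\mathrm{In}_\xi\to R(u_i)$; $\ R(y_a)\to\mathrm{Out}_\xi$ |
| $u_i\prec u_l$ | $\mathrm{In}_\xi\to R(u_l)$; $\ R(y)\to R(x)$; $\ R(y)\to R'(x)$; $\ R'(u_i)\to\mathrm{Out}_\xi$ |
| $\eta\wedge\zeta$ | $\mathrm{In}_\xi\to\mathrm{In}_\eta$; $\ \mathrm{Out}_\eta\to\mathrm{In}_\zeta$; $\ \mathrm{Out}_\zeta\to\mathrm{Out}_\xi$ |
| $\eta\vee\zeta$ | $\mathrm{In}_\xi\to\mathrm{In}_\eta$; $\ \mathrm{In}_\xi\to\mathrm{In}_\zeta$; $\ \mathrm{Out}_\eta\to\mathrm{Out}_\xi$; $\ \mathrm{Out}_\zeta\to\mathrm{Out}_\xi$ |
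| $\exists u_{j+1}\,\eta$ | $\mathrm{In}_\xi\to R(u_1)$; $\ R(y)\to R(x)$; $\ R(y)\to\mathrm{In}_\eta(y)$; $\ \mathrm{Out}_\eta(x)\to\mathrm{Out}_\xi$ |
| $\forall u_{j+1}\,\eta$ | $\mathrm{In}_\xi\to R(u_1)$; $\ R(y)\to\mathrm{In}_\eta(y)$; $\ \mathrm{Out}_\eta(y)\to R(x)$; $\ R(c)\to\mathrm{Out}_\xi$ |

In each clause, both argument lists consist of $\bar u$ and at most one further entry. So all clauses are QEALM, Krom and Horn.

Read the ground instances of the clauses for $\xi$ and its subformulas as directed edges between ground atoms. These edges preserve the first $j$ arguments. We claim that, for a word $t_1$ and positions $t_2,\dots,t_j$ in it, $\mathrm{Out}_\xi(\bar t)$ is reachable from $\mathrm{In}_\xi(\bar t)$ if and only if $\xi$ holds at $\bar t$.

The proof is by induction on $\xi$. The three atomic cases are immediate from the clauses. In the other cases, a path can enter the part of the graph belonging to a subformula $\eta$ only at $\mathrm{In}_\eta$, and can leave it only at $\mathrm{Out}_\eta$.

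Conjunction places two such parts in series, and disjunction places them in parallel. For $\exists$, a path walks from $t_1$ to some position and crosses the part for $\eta$ there. For $\forall$, a path must walk from $t_1$ to $c$, and can leave each position only by crossing the part for $\eta$ at that position. This proves the claim.

Finally, add the unit clauses $\mathrm{In}_\varphi(u_1)$ and $\neg\mathrm{Out}_\varphi(u_1)$. The resulting sentence is unsatisfiable if and only if some $\mathrm{Out}_\varphi(t)$ is reachable from $\mathrm{In}_\varphi(t)$. By the claim, this happens exactly when some word satisfies $\varphi$. Since TOWER is closed under complement, the theorem follows. ∎
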